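\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\HH{\mathcal{H}}
\def\MM{\mathcal{M}}
\def\NN{\mathcal{N}}
\def\enc{\mathrm{enc}}
\def\id{\mathrm{id}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title{The price of the dual:\\ sharp limits on the gradients a critic can provide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the gradient of an optimal transport (OT) cost with respect to a generator can be computed from an imperfect critic, as in Wasserstein GANs, or from an imperfect encoder, as in OT auto-encoders.
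Bousquet et al.\ observed that nearly optimal Lipschitz critics can give wrong gradients. We determine how much of this defect can be repaired by choosing a different class of critics.
Suppose that the cost is smooth in the parameters and that the inner problem was solved to tolerance $\epsilon$ at a parameter within distance $\eta$ of the current one.
An encoder then gives gradient error $O(\epsilon^{1/2}+\eta)$.
We show that \emph{every} class of critics has error $\Omega(\epsilon^{1/4}+\eta^{1/3})$, already for one fixed neuron with two parameters, and that smooth critics attain this rate in all dimensions.
The results hold for the quadratic cost, and for the Euclidean cost when the supports are separated.
They also include (a) the same lower bound for critics that look at whole minibatches, and (b) a saddle point that gradient descent with noise $\eta$ leaves in $O(\log(1/\eta))$ steps using an encoder, but only after $\Omega(\eta^{-1/3})$ steps using any Lipschitz critics that lag by one step.
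\end{abstract}

\section{Introduction}
A generator can be fitted to data under an OT cost in two ways. The Wasserstein GAN (WGAN)~\cite{ACB17} solves the dual problem for a \emph{critic} and moves generated points along its negative gradient. The auto-encoders of \cite{BGT17,TBGS18} solve the primal problem for an \emph{encoder} and move each reconstruction towards its input. In practice neither inner problem is solved exactly, and the solution in use was often computed for an earlier generator.

Bousquet, Gelly, Tolstikhin, Simon-Gabriel and Sch\"olkopf \cite[Section 4.2]{BGT17} asked what these imperfections do to the gradient. Their Proposition~3 says that an $\epsilon$-optimal critic can point in a wrong direction however small $\epsilon$ is, for the class of 1-Lipschitz functions and for a class with bounded Hessian. This leaves open whether the fault lies with these classes or with the dual approach itself. Many other classes and regularizers have been proposed since, and one of them, tuned to $\epsilon$, might be as reliable as an encoder.

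We show that none is, and we find the best rate that a class of critics can achieve. Our contributions are as follows; see also Table~\ref{tab}.
\begin{enumerate}
\item For a fixed smooth generator we prove a lower bound on the gradient error of every class of critics (Theorem~\ref{thm:lower}). The class may be designed with full knowledge of the data, the generator and the tolerances.
\item We prove a matching dimension-free upper bound, and a strictly better one for encoders (Theorem~\ref{thm:upper}). For the 1-Wasserstein distance, 1-Lipschitz critics with a suitably tuned Hessian bound are optimal.
\item We show that the difference can slow training down exponentially near a collapsed generator (Theorem~\ref{thm:escape}).
\end{enumerate}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
 & Encoders & Best possible critics\\
\hline
Gradient error at tolerance $\epsilon$ & $\Theta(\epsilon^{1/2})$ & $\Theta(\epsilon^{1/4})$\\
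Gradient error at lag $\eta$ & $O(\eta)$ & $\Theta(\eta^{1/3})$\\
Steps to leave a saddle under noise $\eta$ & $O(\log(1/\eta))$ & $\Omega(\eta^{-1/3})$\\
\hline
\end{tabular}
\caption{The first two rows are worst cases over the regular models of Section~\ref{sec:prelim}. The last row refers to the example and the delayed updates of Section~\ref{sec:escape}.}
\label{tab}
\end{table}

\paragraph{Related work}
Genevay, Peyr\'e and Cuturi \cite{GPC17} remarked that the dual gradient formula tends to be less stable than the primal one, and inaccurate gradients of neural dual solvers were measured in \cite{KLG21}. Houdard et al.\ \cite{HLPR21} showed that the dual formula can be undefined when the generator is a point mass and the data consist of two points. Our basic example is a smooth family passing through that configuration. These negative results concern particular dual formulations.

The closest positive result is due to Sanjabi et al.\ \cite[Theorem 4.1]{SBRL18}. In response to Proposition~3 of \cite{BGT17}, they regularize OT with weight $\lambda$ and obtain error $O(\sqrt{\epsilon/\lambda})$ relative to the gradient of the \emph{regularized} cost. Chu, Minami and Fukumizu \cite{CMF20} give conditions under which a GAN loss with optimal critics is smooth. We measure errors against the gradient of the OT cost itself, and we know of no earlier lower bound that holds for all classes of critics.

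Our lower bound rests on the Gaussian identity behind Price's theorem and stochastic backpropagation \cite{P58,RMW14}. The upper bound uses Lasry--Lions regularization \cite{LL86} and the balance between smoothing and inexactness familiar from \cite{N05,DGN14}. Bertucci and Lions \cite{BL24} already applied this regularization to $W_2^2$ on a space of random variables, as we do for the quadratic cost. A duality theory for a Hessian bound alone is developed in \cite{BB24}.

\medskip
Section~\ref{sec:prelim} defines the two gradients and their errors. Section~\ref{sec:main} states the lower and upper bounds, and Section~\ref{sec:impl} draws consequences for training. Section~\ref{sec:concl} lists what remains open. All proofs are in the appendices.

\section{Notations and preliminaries}
\label{sec:prelim}
Let $P_X$ be the data distribution on $\R^d$, let $P_Z$ be a prior on a standard Borel space, and let $c(x,y)=\|x-y\|^p$ with $p\in\{1,2\}$. For $G\in L^2(P_Z;\R^d)$ we write $P_G$ for the law of $G(Z)$. An encoder $Q(Z|X)$ is \emph{feasible} if the resulting law $Q_Z$ of $Z$ equals $P_Z$. By \cite[Theorem 1]{BGT17} the OT cost is
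\begin{equation}
\label{eq:primal}
F(G):=W_c(P_X,P_G)=\inf_{Q\text{ feasible}}\E_{P_X}\E_{Q(Z|X)}\bigl[c(X,G(Z))\bigr].
\end{equation}

A \emph{model} consists of $P_X$, $P_Z$ and generators $G_\theta$, $\theta\in\R^k$, that are continuously differentiable in $\theta$ with Jacobian $DG_\theta$. Its objective is $\Phi(\theta):=F(G_\theta)$. Let $\Theta$ be the closed unit ball of $\R^k$. For $K\ge1$ we call the model \emph{$K$-regular} if, for all $\theta,\theta'\in2\Theta$, $x\in\supp P_X$, codes $z$ and unit vectors $v$:
\begin{itemize}
\item[(R1)] $\|x\|\le K$ and $\|G_\theta(z)\|\le K$, and if $p=1$ also $\|x-G_\theta(z)\|\ge1/K$;
\item[(R2)] $\|DG_\theta v\|_{L^2(P_Z)}\le K$ and $\|(DG_\theta-DG_{\theta'})v\|_{L^1(P_Z)}\le K\|\theta-\theta'\|$;
\item[(R3)] $\Phi$ is differentiable and $\|\nabla\Phi(\theta)-\nabla\Phi(\theta')\|\le K\|\theta-\theta'\|$.
\end{itemize}
Condition (R3) makes the true gradient stable, so that any instability comes from the way it is computed. Below, $C$ denotes constants that depend only on $K$.

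\subsection{Two ways to compute a gradient}
A feasible {\bf encoder} $Q$ is \emph{$\epsilon$-optimal at $\theta$} if its cost in \eqref{eq:primal} for $G=G_\theta$ is at most $\Phi(\theta)+\epsilon$. It supplies the gradient
\[
g_Q(\theta):=\E_{P_X}\E_{Q(Z|X)}\bigl[DG_\theta(Z)^\top\nabla_yc(X,G_\theta(Z))\bigr].
\]

A {\bf class of critics} with batch size $n$ is any nonempty set $\HH$ of $C^1$ functions $h\colon(\R^d)^n\to\R$, symmetric in their $n$ arguments, such that
\[
D_\HH(\theta):=\sup_{h\in\HH}J_h(\theta),\qquad J_h(\theta):=\E\bigl[h(G_\theta(Z_1),\dots,G_\theta(Z_n))\bigr],
\]
is bounded above on $\Theta$. Here $Z_1,\dots,Z_n$ are independent draws from $P_Z$. All terms involving the data are absorbed into $h$. For example, WGAN has $n=1$ and $h=f-\E f(X)$ with $f$ 1-Lipschitz. We do not require $D_\HH$ to be close to $\Phi$. A critic is \emph{$\epsilon$-optimal at $\theta$} if $J_h(\theta)\ge D_\HH(\theta)-\epsilon$, and it supplies the gradient $\nabla J_h(\theta)$.

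More generally, a {\bf field} is a measurable map $w\colon(\R^d)^n\to\R^d$ that is bounded on bounded sets. It supplies
\[
g_w(\theta):=\E\bigl[DG_\theta(Z_1)^\top w(G_\theta(Z_1),\dots,G_\theta(Z_n))\bigr].
\]
The field of a critic is $w=n\nabla_{y_1}h$, for which $g_w=\nabla J_h$. A field is \emph{$L$-bounded} if $\|w\|\le L$ at all tuples of generated points.

For a \emph{tolerance} $0<\epsilon\le1$ and a \emph{lag} $0\le\eta\le1$, the error of a class is
\[
\Delta_\HH(\epsilon,\eta):=\sup\bigl\{\|\nabla J_h(\theta)-\nabla\Phi(\theta)\|:\ \theta,\theta'\in\Theta,\ \|\theta-\theta'\|\le\eta,\ h\text{ is $\epsilon$-optimal at }\theta'\bigr\}.
\]
We define $\Delta_\enc(\epsilon,\eta)$ in the same way from feasible encoders and $g_Q$. All expectations are exact, so sampling noise plays no part.

\section{The best accuracy of a critic}
\label{sec:main}
We first give a model on which every class of critics is inaccurate (Section~\ref{sec:lower}), and then a class that does no worse on any regular model (Section~\ref{sec:upper}).

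\subsection{A lower bound for all classes}
\label{sec:lower}
To see the obstruction, take $G=m+s\zeta$ with $\zeta\sim\NN(0,1)$ and a small scale $s>0$. A field $w$ reports $A(m)=\E[w(m+s\zeta)]$ as the derivative in $m$. By Gaussian integration by parts, the derivative in $s$ that it reports is
\[
\E[\zeta\,w(m+s\zeta)]=s\,A'(m).
\]
The OT cost obeys no such relation. Its derivative in $s$ stays below a negative constant as $s\to0$, while its second derivative in $m$ stays bounded. A field that is right about the scale must therefore have $A'$ of order $-1/s$, and it becomes wrong about the location as soon as the generator moves. An encoder avoids this because it attaches its information to the code $\zeta$, which does not move.

Now put $s=\theta_0^2$, so that the cost is smooth through $s=0$, and ask for accuracy $\delta$. The field must be right about the scale once $\theta_0$ exceeds a multiple of $\delta$, that is, at $s\approx\delta^2$. Its accuracy is then lost after a move of length $\delta s\approx\delta^3$. During that move the critic's suboptimality grows by only about $\delta\cdot\delta^3$. This is the origin of the exponents $1/3$ and $1/4$.

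\paragraph{Formal statement}
Let $\gamma=\frac14\tanh$ and let $e_1,\dots,e_N$ be the standard basis of $\R^N$. In the model $\MM_N$ the data are uniform on the $2N$ points $(e_i,\pm1)\in\R^{N+1}$. The code is $Z=(I,\zeta)$, with $I$ uniform on $\{1,\dots,N\}$ and $\zeta\sim\NN(0,1)$ independent. The generator is
\begin{equation}
\label{eq:model}
G_\theta(i,\zeta)=\Bigl(e_i,\ \gamma\bigl(\sqrt N\,m_i+\theta_0^2\,\zeta\bigr)\Bigr),\qquad\theta=(\theta_0,m)\in\R\times\R^N.
\end{equation}
Thus $\MM_1$ fits the single neuron $\gamma(m+\theta_0^2\zeta)$ to the two points $\pm1$. Larger $N$ is needed only against minibatch critics.

\begin{theorem}
\label{thm:lower}
There are absolute constants $K$ and $b>0$ such that, for $p\in\{1,2\}$ and every $N\ge1$, the model $\MM_N$ is $K$-regular and has the following properties. Consider either arbitrary fields with $n=1$, or $L$-bounded fields with $64L^2(n-1)\le N$.
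\begin{itemize}
\item[(a)] For every $\eta\in(0,1]$ there is $\theta'\in\Theta$ such that every such field $w$ satisfies
$\|g_w(\theta)-\nabla\Phi(\theta)\|\ge b\,\eta^{1/3}$ at some $\theta\in\Theta$ with $\|\theta-\theta'\|\le\eta$.
\item[(b)] Every class $\HH$ of critics with such fields satisfies, for all $\epsilon\in(0,1]$ and $\eta\in[0,1]$,
\[
\Delta_\HH(\epsilon,\eta)\ge b\,\bigl(\epsilon^{1/4}+\eta^{1/3}\bigr).
\]
\end{itemize}
For $p=2$ and $n=1$ the same conclusions hold for \emph{every} compactly supported $P_X$ other than a point mass. The generator is then $G_\theta(\zeta)=\gamma(m+\theta_0^2\zeta)\,e$ for a suitable unit vector $e$, and $K,b$ depend on $P_X$.
\end{theorem}

The model is fixed before $\epsilon$, $\eta$ and $\HH$ are chosen. Its generator and objective are infinitely differentiable, so further smoothness assumptions would not help.

\subsection{Attaining the bound}
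\label{sec:upper}
For a function $f$ on a Hilbert space and $\tau>0$, write
\[
f^\tau(u)=\sup_v\Bigl\{f(v)-\frac{\|u-v\|^2}{2\tau}\Bigr\},\qquad
f_\tau(u)=\inf_v\Bigl\{f(v)+\frac{\|u-v\|^2}{2\tau}\Bigr\}.
\]
With $\psi^c(y)=\min_{x\in\supp P_X}\{c(x,y)-\psi(x)\}$, define classes of batch size one by
\[
\HH_\tau=\begin{cases}
\{f-\E f(X):\ f\text{ is 1-Lipschitz and }\nabla f\text{ is $\tau^{-1}$-Lipschitz}\},&p=1,\\[2pt]
\{(\psi^c)^\tau:\ \psi\text{ is continuous on }\supp P_X\text{ and }\E\psi(X)=0\},&p=2.
\end{cases}
\]

\begin{theorem}
\label{thm:upper}
In every $K$-regular model and for $0<\tau\le1/(8K)$,
\[
\Delta_\enc(\epsilon,\eta)\le C\bigl(\epsilon^{1/2}+\eta\bigr),\qquad
\Delta_{\HH_\tau}(\epsilon,\eta)\le C\Bigl(\sqrt\tau+\sqrt{\epsilon/\tau}+\eta/\tau\Bigr).
\]
The choice $\tau=(\epsilon^{1/2}+\eta^{2/3})/(16K)$ gives $\Delta_{\HH_\tau}(\epsilon,\eta)\le C(\epsilon^{1/4}+\eta^{1/3})$.
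In $\MM_N$ one also has $\Delta_\enc(\epsilon,0)\ge b\,\epsilon^{1/2}$ for an absolute constant $b>0$.
\end{theorem}

The constants involve neither $d$ nor $k$, and $\HH_\tau$ does not depend on the generator. The main step for $p=1$ is an exact description of the smooth WGAN loss:
\begin{equation}
\label{eq:envelope}
D_{\HH_\tau}(\theta)=\sup_{G,R}\Bigl\{W_1(R_\#P_X,P_G)-\frac{\|G-G_\theta\|^2_{L^2(P_Z)}+\|R-\id\|^2_{L^2(P_X)}}{2\tau}\Bigr\}-\tau .
\end{equation}
So bounding the critic's Hessian amounts to letting an adversary displace both real and generated points at a quadratic price.

\section{Implications: relations to GANs and auto-encoders}
\label{sec:impl}
We now describe which methods the bounds cover, and give an example in which they decide the speed of training.

\subsection{How well and how often a critic must be trained}
To guarantee gradient error $\delta$, it suffices to train an encoder to tolerance of order $\delta^2$ and to refresh it after parameter moves of order $\delta$. For a critic the corresponding orders are $\delta^4$ and $\delta^3$, and they cannot be relaxed.

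\paragraph{Relation to GANs}
Theorem~\ref{thm:lower}(b) covers zero-sum games with any differentiable architecture, and any constraint or penalty on the critic that does not involve $P_G$. It also covers regularized OT in semi-dual form \cite{SBRL18,HLPR21}, whatever the regularization weight. Kernel and packed critics \cite{LCC17,LKFO18} are covered once the number of parameters in \eqref{eq:model} is large compared with the batch size.

With a gradient penalty \cite{GAA17} or a non-saturating loss, the two players optimize different objectives and part (b) does not apply. Part (a) still does, because it makes no assumption about how the field was obtained.

\paragraph{Relation to auto-encoders}
The penalized OT (POT) objective of \cite{BGT17} enforces $Q_Z=P_Z$ only approximately. Appendix~\ref{app:details} shows that the rate $\epsilon^{1/2}$ survives when the penalty weight is large and the encoder satisfies a moment bound. It also shows that for $p=1$ the encoder bound needs the separation in (R1).

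\subsection{Leaving a collapsed generator}
\label{sec:escape}
Take $\MM_1$ with $p=1$. At $\theta=0$ the generator has collapsed to a point. This is a strict saddle, with $\Phi(0)=1$ and $\inf\Phi=3/4$. Small random perturbations are the standard way to leave such a point \cite{JGN17}, so consider
\begin{equation}
\label{eq:pgd}
\theta^{(0)}=0,\qquad\theta^{(t+1)}=\theta^{(t)}-\alpha\,g_t(\theta^{(t)})+\eta\,\xi_{t+1},
\end{equation}
where $0<\alpha\le1$, $0<\eta<1$, and $\xi_1,\xi_2,\dots$ are independent $\NN(0,I_2)$ vectors.

Fields $w_t$ are \emph{delayed} if $w_t$ is a measurable function of $\xi_1,\dots,\xi_{t-1}$ and of independent randomness. They may use the entire history except the latest perturbation. This is the case when critic and generator are updated simultaneously, however much computation the critic receives.

\begin{theorem}
\label{thm:escape}
There is an absolute constant $b>0$ for which the following holds.
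\begin{itemize}
\item[(a)] Let $g_t=g_{Q^*}$, where $Q^*$ encodes the data point $\pm1$ as $\pm|\zeta|$. This encoder is optimal at every $\theta$. Let $T=1+\lceil10\alpha^{-1}\log(1/\eta)\rceil$. With probability at least $1-3\eta T$, some $t\le T$ has $\Phi(\theta^{(t)})\le1-b$.
\item[(b)] Let $g_t=g_{w_t}$ for any delayed $(2/\alpha)$-bounded fields with $n=1$, and let $T\le\eta^{-1/3}$. With probability at least $1-3T\eta^{1/3}$, every $t\le T$ has $\Phi(\theta^{(t)})\ge1-\eta^{4/3}$.
\end{itemize}
\end{theorem}

Part (b) includes all delayed 1-Lipschitz critics. For fixed $\alpha$, the number of steps they need is exponential in the number that suffices with the encoder.

\section{Conclusion}
\label{sec:concl}
The defect found in Proposition~3 of \cite{BGT17} can be reduced to $\epsilon^{1/4}$ by changing the critics, and no further, whereas encoders achieve $\epsilon^{1/2}$. The cause is that a critic sees a generated point but not its code.

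These are worst-case statements, attained where the generator is thin in a direction in which the data are spread out. They compare sensitivity to a given tolerance and do not compare the work needed to reach it. We leave open the best exponent of $\epsilon$ for games that are not zero-sum, and upper bounds for $W_1$ with overlapping supports.

\newpage
\appendix
\section{Further details on encoders}
\label{app:details}

\paragraph{Penalized encoders}
With an unrestricted latent discriminator, the POT penalty is the Jensen--Shannon divergence $D_{\mathrm{JS}}$, up to a factor and an additive constant.

\begin{proposition}
In a $K$-regular model let $\theta\in\Theta$ and $\lambda\ge1/\epsilon$. Suppose that $Q$ minimizes
$\E[c(X,G_\theta(Z))]+\lambda D_{\mathrm{JS}}(Q_Z,P_Z)$
over all encoders to within $\epsilon$, and that $\|DG_\theta v\|_{L^2(Q_Z)}\le K$ for all unit vectors $v$. Then $\|g_Q(\theta)-\nabla\Phi(\theta)\|\le C\sqrt\epsilon$.
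\end{proposition}
\begin{proof}
Let $t$ be the total variation distance between $Q_Z$ and $P_Z$. Extend $(X,Z)$ by a variable $Z'\sim P_Z$ with $\Pr(Z'\ne Z)=t$. The pair $(X,Z')$ defines a feasible encoder $Q'$, whose cost is within $Ct$ of that of $Q$. Pinsker's inequality gives $D_{\mathrm{JS}}\ge t^2/2$, and the penalized infimum is at most $\Phi(\theta)$. Hence
\[
\Phi(\theta)-Ct+\frac{t^2}{2\epsilon}\le\Phi(\theta)+\epsilon,
\]
so $t\le C\epsilon$ and $Q'$ is $C\epsilon$-optimal. The argument for encoders in Section~\ref{app:upper} gives $\|g_{Q'}(\theta)-\nabla\Phi(\theta)\|\le C\sqrt\epsilon$. The integrands of $g_Q$ and $g_{Q'}$ agree when $Z=Z'$, so $\|g_Q(\theta)-g_{Q'}(\theta)\|\le C\sqrt t$ by Cauchy--Schwarz.
\end{proof}

\paragraph{Overlapping supports}
Let $p=1$, let $P_X=P_Z$ be uniform on $[0,1]$, and let $G_\theta(z)=z+\frac14+\frac\theta{16}$. Then $\Phi(\theta)=\frac14+\frac\theta{16}$ on $2\Theta$, and every regularity condition except separation holds. For $0<a<\frac14$, the encoder $z=x-\frac14-a\bmod1$ is feasible. At $\theta=0$ it has $G_0(Z)-X=-a$ with probability $\frac34-a$, and $G_0(Z)-X=1-a$ otherwise. It is therefore $2a$-optimal, yet $g_Q(0)=(2a-\frac12)/16$ has the wrong sign.

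\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lower}}
We begin by computing the objective. Let $B=\{m\in\R^N:\|m\|\le1/2\}$.

\begin{lemma}
\label{lem:model}
In $\MM_N$ the encoder $Q^*\colon(e_i,\sigma)\mapsto(i,\sigma|\zeta|)$ is optimal at every $\theta$, and $\Phi(\theta)=U(\theta_0^2,m)$, where
\[
U(s,m)=\E\Bigl[\bigl(1-\sign(\zeta)\,\gamma(\sqrt N m_I+s\zeta)\bigr)^p\Bigr].
\]
The model is $K$-regular for an absolute $K$. With $\kappa=1/8$ and an absolute $s_0\in(0,1/4]$,
\begin{equation}
\label{eq:slope}
\partial_sU(s,m)\le-\kappa\qquad\text{for }|s|\le s_0,\ m\in B.
\end{equation}
\end{lemma}
\begin{proof}
Put $t_j=\gamma(\sqrt Nm_j)$. For a data point $x=(e_i,\sigma)$ and a point $y=(e_j,t)$ with $|t|\le1/4$, we claim that
\begin{equation}
\label{eq:potentials}
c(x,y)\ge\bigl[1+(p-1)t^2-p|t-t_j|\bigr]-p\,\sigma t_i.
\end{equation}
If $i=j$, then $c(x,y)=1+(p-1)t^2-p\sigma t$. So \eqref{eq:potentials} holds, with equality when $\sigma(t-t_j)\ge0$. If $i\ne j$, then $c(x,y)\ge\sqrt{41}/4>25/16$, while the right side is at most $25/16$.

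The right side of \eqref{eq:potentials} is a function of $y$ plus a function of $x$, so it has the same mean under all couplings. The encoder $Q^*$ is feasible, and it gives equality because $\gamma$ is increasing. It is thus optimal, and its cost is $U(\theta_0^2,m)$.

Condition (R1) holds with separation $3/4$. Let $u=\sqrt Nm_I+\theta_0^2\zeta$. For $\theta\in2\Theta$ and unit vectors $v,v'$ we have $\|Du[v]\|_{L^2}\le4$ and $\|D^2u[v,v']\|_{L^1}\le2$. Hence, for a smooth function $f$,
\[
\|D(f\circ u)[v]\|_{L^2}\le4\|f'\|_\infty,\qquad
\|D^2(f\circ u)[v,v']\|_{L^1}\le16\|f''\|_\infty+2\|f'\|_\infty .
\]
The same holds if $f$ also depends on $\zeta$. Taking $f=\gamma$ gives (R2), and $f=(1-\sign(\zeta)\gamma)^p$ gives (R3).

Finally, $\gamma'(u)\ge(1-u^2)/4$ and $\E[Nm_I^2]=\|m\|^2$. For $m\in B$ this yields
\[
\partial_sU(0,m)=-p\sqrt{2/\pi}\;\E\bigl[\gamma'(\sqrt Nm_I)\bigr]\le-\tfrac3{16}\sqrt{2/\pi}<-\tfrac17 .
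\]
Since $|\partial_s^2U|$ is bounded by an absolute constant, \eqref{eq:slope} follows.
\end{proof}

The next lemma is the constraint that every field obeys. Write $g_w=(g_0,g_1,\dots,g_N)$, where $g_0$ corresponds to $\theta_0$ and $g_i$ to $m_i$.

\begin{lemma}
\label{lem:div}
For $\theta_0\ne0$ the map $m\mapsto g_w(\theta_0,m)$ is smooth, and
\[
\frac1N\sum_{i=1}^N\frac{\partial g_i}{\partial m_i}=\frac1{\theta_0^2}\Bigl(\frac{g_0}{2\theta_0}+r\Bigr),
\]
where $r=0$ if $n=1$, and $|r|\le\frac L4\sqrt{(n-1)/N}$ if $w$ is $L$-bounded.
\end{lemma}
\begin{proof}
Let $s=\theta_0^2$, $Z_l=(I_l,\zeta_l)$ and $u_l=\sqrt Nm_{I_l}+s\zeta_l$. Let $V$ be $\gamma'(u_1)$ times the last coordinate of $w(G_\theta(Z_1),\dots,G_\theta(Z_n))$. Then
\[
g_0=2\theta_0\,\E[\zeta_1V],\qquad g_i=\sqrt N\,\E[\one_{I_1=i}V].
\]
The variable $V$ is a bounded function of $(I_l,u_l)_{l\le n}$, and this function does not depend on $\theta$. Given the labels $I_l$, the $u_l$ are independent Gaussians with means $\sqrt Nm_{I_l}$ and variance $s^2$. Differentiating their density shows smoothness and gives
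\[
\frac{\partial g_i}{\partial m_i}=\frac Ns\,\E\Bigl[\one_{I_1=i}\,V\sum_{l=1}^n\one_{I_l=i}\,\zeta_l\Bigr].
\]
Summing over $i$ proves the identity with $r=\E\bigl[V\sum_{l\ge2}\one_{I_l=I_1}\zeta_l\bigr]$. The inner sum has second moment $(n-1)/N$, and $|V|\le L/4$ for an $L$-bounded field.
\end{proof}

For the fields allowed in the theorem we therefore have $|r|\le1/32=\kappa/4$. Put $A=16/\kappa^3$, and fix $\delta_0\in(0,1)$ so small that
\[
(2\delta_0/\kappa)^2\le\min\{s_0,\ \kappa/(4K)\}\qquad\text{and}\qquad A\delta_0^3\le1/4 .
\]
For $0<\delta\le\delta_0$ the slice $\{2\delta/\kappa\}\times B$ lies in $\Theta$. A field can be accurate only on small balls in this slice.

\begin{lemma}
\label{lem:ball}
Let $0<\delta\le\delta_0$ and $\theta_0=2\delta/\kappa$, and let $w$ be a field allowed in Theorem~\ref{thm:lower}. If $\|g_w(\theta_0,m)-\nabla\Phi(\theta_0,m)\|\le\delta$ for all $m$ in a closed ball $B'\subseteq B$ of radius $\rho>0$, then $\rho\le A\delta^3$.
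\end{lemma}
\begin{proof}
Let $s=\theta_0^2$. Since $\partial_{\theta_0}\Phi=2\theta_0\,\partial_sU$, inequality \eqref{eq:slope} gives, on $B'$,
\[
\frac{g_0}{2\theta_0}\le-\kappa+\frac{\delta}{2\theta_0}=-\frac{3\kappa}4 .
\]
Consider the vector field $E=(g_1,\dots,g_N)-\nabla_m\Phi$ on $B'$. Lemma~\ref{lem:div} and (R3) give
\[
\frac1N\operatorname{div}E\le-\frac\kappa{2s}+K\le-\frac{\kappa}{4s}.
\]
On the other hand $\|E\|\le\delta$, and the ratio of the surface area of $B'$ to its volume is $N/\rho$. By the divergence theorem the average of $\frac1N\operatorname{div}E$ over $B'$ is at least $-\delta/\rho$. Hence $\rho\le4s\delta/\kappa=A\delta^3$.
\end{proof}

\paragraph{Part (a)}
Take $\delta=\delta_0\eta^{1/3}$ and $\theta'=(2\delta/\kappa,0)$. The ball $\{\|m\|\le\eta/2\}$ lies in $B$, and its radius exceeds $A\delta^3\le\eta/4$. By Lemma~\ref{lem:ball}, every allowed field has error greater than $\delta$ somewhere on it.

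\paragraph{Part (b)}
Applying (a) to a critic that is $\epsilon$-optimal at $\theta'$ gives $\Delta_\HH(\epsilon,\eta)\ge\delta_0\eta^{1/3}$. As $\Delta_\HH(\epsilon,\eta)\ge\Delta_\HH(\epsilon,0)$, the claim with $b=\delta_0/2$ will follow from $\Delta_\HH(\epsilon,0)>\delta:=\delta_0\epsilon^{1/4}$.

Suppose instead that $\Delta_\HH(\epsilon,0)\le\delta$. Fix $\theta_0=2\delta/\kappa$ and define
\[
\phi_h(m)=J_h(\theta_0,m)-\Phi(\theta_0,m),\qquad\phi^*=\sup_{h\in\HH,\ m\in B}\phi_h(m)<\infty .
\]
If $m\in B$ and $\phi_h(m)\ge\phi^*-\epsilon$, then $h$ is $\epsilon$-optimal at $(\theta_0,m)$. Its gradient error there is then at most $\delta$, and in particular $\|\nabla\phi_h(m)\|\le\delta$.

Choose $h$ and $\bar m\in B$ with $\phi_h(\bar m)>\phi^*-\epsilon/2$, and put $\ell=\min\{\epsilon/(2\delta),1\}$. Along any segment in $B$ that starts at $\bar m$, the function $\phi_h$ falls at rate at most $\delta$ until it first reaches $\phi^*-\epsilon$. It cannot reach that value within distance $\ell$. So the single critic $h$ has gradient error at most $\delta$ at every point of $B$ within distance $\ell$ of $\bar m$.

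These points include the ball $(1-\ell)\bar m+\ell B$, of radius $\ell/2$. Lemma~\ref{lem:ball} gives
\[
\min\{\epsilon/(4\delta),\ 1/2\}\le A\delta^3 .
\]
This is impossible, because $A\delta^3\le1/4$ and $A\delta^4=A\delta_0^4\,\epsilon<\epsilon/4$.

\paragraph{Arbitrary data}
Let $p=2$ and $n=N=1$. Choose $e$ so that $\langle X,e\rangle$ is not almost surely constant. It has the law of $q(\zeta)$ for a bounded nondecreasing function $q$. Only $\langle X,e\rangle$ interacts with the generator in the quadratic cost, and the monotone coupling is optimal on the line. So $\Phi(\theta)=U(\theta_0^2,m)$ with
\[
U(s,m)=\E\|X\|^2+\E\bigl[\gamma(m+s\zeta)^2-2q(\zeta)\gamma(m+s\zeta)\bigr].
\]
Regularity follows as in Lemma~\ref{lem:model}. Moreover $\partial_sU(0,m)=-2\gamma'(m)\E[\zeta q(\zeta)]$ and $\E[\zeta q(\zeta)]>0$. Thus \eqref{eq:slope} holds with $\kappa$ and $s_0$ depending on $P_X$. Lemma~\ref{lem:div} holds with $r=0$, using $\langle w,e\rangle$ in place of the last coordinate of $w$. The rest of the proof is unchanged.\qed

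\subsection{Proof of Theorem \ref{thm:upper}}
\label{app:upper}
Norms and inner products of maps are taken in $L^2$ unless indicated otherwise. We first reduce both upper bounds to an inequality for $F$.

\begin{lemma}
\label{lem:descent}
Let $\theta\in\Theta$, $0<\chi\le1$, $\omega\ge0$, and let $a\in L^\infty(P_Z;\R^d)$ with $\|a\|_\infty\le C$. Suppose that
\[
F(G_\theta+u)\le F(G_\theta)+\langle a,u\rangle+C\|u\|^2+\omega\|u\|+C\chi\qquad\text{for all }u\in L^2(P_Z;\R^d).
\]
Then $g=\E[DG_\theta(Z)^\top a(Z)]$ satisfies $\|g-\nabla\Phi(\theta)\|\le C(\sqrt\chi+\omega)$.
\end{lemma}
\begin{proof}
Take a unit vector $v$, $t=\sqrt\chi$ and $u=G_{\theta+tv}-G_\theta$. By (R2), $\|u\|\le Kt$ and $\|u-t\,DG_\theta v\|_{L^1}\le Kt^2/2$. By (R3), $\Phi(\theta+tv)\ge\Phi(\theta)+t\langle\nabla\Phi(\theta),v\rangle-Kt^2/2$. Combining these with the hypothesis gives $t\langle\nabla\Phi(\theta)-g,v\rangle\le Ct^2+K\omega t$.
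\end{proof}

\paragraph{Encoders}
For $x\in\supp P_X$, a generated point $y$ and any $u\in\R^d$,
\[
c(x,y+u)\le c(x,y)+\langle\nabla_yc(x,y),u\rangle+K\|u\|^2 .
\]
For $p=2$ this is immediate. For $p=1$ it follows from (R1) and $\|v+u\|\le(\|v+u\|^2+\|v\|^2)/(2\|v\|)$ with $v=y-x$. Integrate it against an encoder that is $\epsilon$-optimal at $\theta$. This gives the hypothesis of Lemma~\ref{lem:descent} with $a(Z)=\E[\nabla_yc(X,G_\theta(Z))\mid Z]$, $\chi=\epsilon$ and $\omega=0$. Thus $\Delta_\enc(\epsilon,0)\le C\sqrt\epsilon$.

On generated points $\nabla_yc(x,\cdot)$ is bounded by $4K$ and is $2K$-Lipschitz. By (R2), $g_Q$ is therefore $C$-Lipschitz on $\Theta$. Together with (R3), this shows that a lag $\eta$ adds at most $C\eta$.

For the lower bound in $\MM_N$, use the encoder $(e_i,\sigma)\mapsto(i,-\sigma|\zeta|)$. Its cost is $U(-\theta_0^2,m)$, so it is $\epsilon$-optimal at $(\theta_0,0)$ when $\theta_0$ is a small absolute multiple of $\sqrt\epsilon$. By \eqref{eq:slope} it reports a $\theta_0$-derivative of at least $2\kappa\theta_0$, while the true one is at most $-2\kappa\theta_0$.

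\paragraph{Critics}
Call $f$ \emph{$\beta$-semiconcave} if $f-\frac\beta2\|\cdot\|^2$ is concave. We use the following fact from \cite{LL86}: if $f$ is continuous on a Hilbert space and both $f$ and $-f$ are $\beta$-semiconcave, then $f$ has a $\beta$-Lipschitz gradient. The next lemma is its standard consequence.

\begin{lemma}
\label{lem:LL}
Let $f$ be continuous and $\beta$-semiconcave on a Hilbert space, and let $\tau\le1/(2\beta)$. Then $f^\tau$ is $2\beta$-semiconcave with a $\tau^{-1}$-Lipschitz gradient, and the supremum defining $f^\tau(u)$ is attained at $u+\tau\nabla f^\tau(u)$.
\end{lemma}
\begin{proof}
The function of $v$ being maximized is continuous and strongly concave, so the supremum is attained. Since $f-\frac\beta2\|\cdot\|^2$ has a continuous affine majorant, $f^\tau$ lies between $f$ and a quadratic function, and is locally bounded.

The inequality $\frac\beta2\|v\|^2\le\frac1{2\tau}\|u-v\|^2+\beta\|u\|^2$ shows that $f(v)-\frac1{2\tau}\|u-v\|^2-\beta\|u\|^2$ is jointly concave in $(u,v)$. Hence $f^\tau$ is $2\beta$-semiconcave and continuous. Also $f^\tau+\frac1{2\tau}\|\cdot\|^2$ is a supremum of affine functions, so the fact above applies. If $v$ is the maximizer for $u$, then $f(v)-\frac1{2\tau}\|\cdot-v\|^2$ touches $f^\tau$ from below at $u$. This gives $\nabla f^\tau(u)=(v-u)/\tau$.
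\end{proof}

For $G\in L^2(P_Z;\R^d)$ write $J_h(G)=\E[h(G(Z))]$. Individual critics in $\HH_\tau$ have curvature up to $1/\tau$, but they lie under one function whose semiconcavity does not depend on $\tau$.

\begin{lemma}
\label{lem:M}
Let $\tau\le1/(8K)$. There is a differentiable $8K$-semiconcave function $M$ on $L^2(P_Z;\R^d)$ such that
\begin{itemize}
\item[(i)] $M\ge F-\tau$, and $M\ge J_h$ for every $h\in\HH_\tau$;
\item[(ii)] $M(G_\theta)=D_{\HH_\tau}(\theta)\le\Phi(\theta)+16K^2\tau$ for every $\theta\in\Theta$.
\end{itemize}
Every $h\in\HH_\tau$ has a $\tau^{-1}$-Lipschitz gradient, with $\|\nabla h(y)\|\le16K$ for $\|y\|\le K$.
\end{lemma}

\begin{proof}[Proof for $p=2$]
The functions $F$ and $\psi^c$ are continuous, and they are 2-semiconcave as infima of such functions. Set $M=F^\tau\ge F$. Lemma~\ref{lem:LL} applies to $M$ and to each $h=(\psi^c)^\tau$. Kantorovich duality \cite[Theorem 1.3]{V03} states that $F(G)=\sup_\psi\E[\psi^c(G(Z))]$, over continuous $\psi$ with $\E\psi(X)=0$. Exchanging two suprema,
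\[
M(G)=\sup_\psi\sup_{G'}\E\Bigl[\psi^c(G'(Z))-\frac{\|G'(Z)-G(Z)\|^2}{2\tau}\Bigr]=\sup_{h\in\HH_\tau}J_h(G),
\]
because the pointwise maximizer $G'=G+\tau\nabla h\circ G$ belongs to $L^2$.

By (R1), $F(G_\theta+u)\le\Phi(\theta)+4K\|u\|+\|u\|^2$. As $\tau\le1/4$,
\[
M(G_\theta)-\Phi(\theta)\le\sup_{\ell\ge0}\Bigl\{4K\ell-\frac{\ell^2}{4\tau}\Bigr\}=16K^2\tau .
\]
Similarly, for $\|y\|\le K$ and $\ell=\tau\|\nabla h(y)\|$ we have $\frac{\ell^2}{2\tau}\le\psi^c(y+\tau\nabla h(y))-\psi^c(y)\le4K\ell+\ell^2$. Hence $\ell\le16K\tau$.
\end{proof}

\begin{proof}[Proof for $p=1$]
The claims about $\nabla h$ hold by definition. For $\rho>0$ let
\[
k_\rho(u)=\min_{t\ge\rho}\Bigl\{\frac{\|u\|^2}{2t}+\frac t2\Bigr\}.
\]
This function is 1-Lipschitz, $\rho^{-1}$-semiconcave and nondecreasing in $\rho$. It satisfies $k_\rho(u)\ge\|u\|$, with equality for $\|u\|\ge\rho$. Fix $\rho=1/(2K)$. On pairs $(G,R)\in L^2(P_Z;\R^d)\times L^2(P_X;\R^d)$ define
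\[
\Psi(G,R)=\inf_{Q\text{ feasible}}\E\bigl[k_\rho(G(Z)-R(X))\bigr],\qquad M(G)=\Psi^\tau(G,\id)-\tau .
\]
The function $\Psi$ is Lipschitz and $4K$-semiconcave. By Lemma~\ref{lem:LL}, $M$ is differentiable and $8K$-semiconcave. Also $M(G)\ge\Psi(G,\id)-\tau\ge F(G)-\tau$.

\emph{Every critic lies below $M$.}
Let $h=f-\E f(X)\in\HH_\tau$. Given $x$ and $y$, put $y'=y+\tau\nabla f(y)$ and $x'=x-\tau\nabla f(x)$. Completing the square in the Taylor bounds for $f$ gives, for all $u,v$,
\[
f(y)\le f(u)+\frac{\|u-y'\|^2-\|y-y'\|^2}{2\tau},\qquad
f(x)\ge f(v)-\frac{\|v-x'\|^2-\|x-x'\|^2}{2\tau}.
\]
Choose $u$ and $v$ on the segment $[y',x']$, at distance $\min\{\tau,\|y'-x'\|/2\}$ from $y'$ and $x'$ respectively. Subtracting and using $f(u)-f(v)\le\|u-v\|$, we get
\[
f(y)-f(x)\le k_{2\tau}(y'-x')-\tau-\frac{\|y'-y\|^2+\|x'-x\|^2}{2\tau}.
\]
Now use $k_{2\tau}\le k_\rho$, set $y=G(Z)$ and $x=X$, take expectations, and minimize over feasible encoders. With $G'=G+\tau\nabla f\circ G$ and $R=\id-\tau\nabla f$ this yields
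\[
J_h(G)\le\Psi(G',R)-\frac{\|G'-G\|^2+\|R-\id\|^2}{2\tau}-\tau\le M(G).
\]

\emph{The critics reach $M$ at $G_\theta$.}
In the supremum defining $\Psi^\tau(G_\theta,\id)$ we may restrict to pairs $(G,R)$ with $\|G-G_\theta\|_\infty\le\tau$ and $\|R-\id\|_\infty\le\tau$. Indeed, shortening a displacement from length $\ell>\tau$ to $\tau$ lowers $k_\rho$ by at most $\ell-\tau$, and lowers the penalty by $(\ell^2-\tau^2)/(2\tau)\ge\ell-\tau$.

For such a pair, (R1) gives $\|G(z)-R(x)\|\ge1/K-2\tau\ge\rho$. Every coupling of $R_\#P_X$ and $P_G$ lifts to a coupling of $P_X$ and $P_Z$ by disintegration, so $\Psi(G,R)=W_1(R_\#P_X,P_G)$. By Kantorovich--Rubinstein duality \cite[Theorem 1.14]{V03} and compactness, this equals $\E\varphi(G(Z))-\E\varphi(R(X))$ for some 1-Lipschitz $\varphi$.

Put $f=(\varphi_{2\tau})^\tau$. Both operations preserve the Lipschitz constant, and $\varphi_{2\tau}$ is $(2\tau)^{-1}$-semiconcave. So $h=f-\E f(X)$ belongs to $\HH_\tau$ by Lemma~\ref{lem:LL}. Furthermore
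\[
\varphi^\tau-\tau\le f\le\varphi_\tau .
\]
The left inequality follows from $\varphi_{2\tau}\ge\varphi-\tau$, and the right one from $\frac{\|u-v\|^2}{4\tau}-\frac{\|u-x\|^2}{2\tau}\le\frac{\|v-x\|^2}{2\tau}$. Consequently
\[
J_h(G_\theta)\ge\E\varphi^\tau(G_\theta(Z))-\E\varphi_\tau(X)-\tau
\ge\Psi(G,R)-\frac{\|G-G_\theta\|^2+\|R-\id\|^2}{2\tau}-\tau .
\]
Taking the supremum over $(G,R)$ shows that $D_{\HH_\tau}(\theta)=M(G_\theta)$. This value is at most $\Phi(\theta)$ because the critics are 1-Lipschitz. Since $W_1(R_\#P_X,P_G)\le\Psi(G,R)$ for all pairs, with equality for the restricted ones, we have also proved \eqref{eq:envelope}.
\end{proof}

To finish the proof of the theorem, let $h\in\HH_\tau$ be $\epsilon$-optimal at $\theta$. Put $G=G_\theta$, $a=\nabla h\circ G$ and $a^*=\nabla M(G)$. By Lemma~\ref{lem:M}, for all $u$,
\[
M(G)-\epsilon+\langle a,u\rangle-\frac{\|u\|^2}{2\tau}\le J_h(G+u)\le M(G+u)\le M(G)+\langle a^*,u\rangle+4K\|u\|^2 .
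\]
As $4K\le1/(2\tau)$, the choice $u=\tau(a-a^*)/2$ gives $\|a-a^*\|\le2\sqrt{\epsilon/\tau}$. Using Lemma~\ref{lem:M} again,
\[
F(G+u)\le M(G+u)+\tau\le F(G)+\langle a,u\rangle+4K\|u\|^2+2\sqrt{\epsilon/\tau}\,\|u\|+17K^2\tau .
\]
Lemma~\ref{lem:descent} now gives $\Delta_{\HH_\tau}(\epsilon,0)\le C(\sqrt\tau+\sqrt{\epsilon/\tau})$. By (R2) and the bounds on $\nabla h$, the map $\theta\mapsto\nabla J_h(\theta)$ is $(C/\tau)$-Lipschitz on $\Theta$. Together with (R3), this shows that a lag $\eta$ adds at most $C\eta/\tau$.\qed

\subsection{Proof of Theorem \ref{thm:escape}}
Write $\theta^{(t)}=(x_t,m_t)$ and $\xi_t=(\xi_t',\xi_t'')$. By Lemma~\ref{lem:model}, $\Phi(x,m)=U(x^2,m)$ with
\[
U(s,m)=1-\E\bigl[\one_{\zeta>0}\bigl(\gamma(m+s\zeta)-\gamma(m-s\zeta)\bigr)\bigr].
\]
In particular $U(0,m)=1$, $U$ decreases in $s$, and $U(s,m)\ge1-s$ for $s\ge0$.

\paragraph{Part (a)}
The cost of $Q^*$ equals $\Phi$ everywhere, so $g_{Q^*}=\nabla\Phi$. The function $\gamma'$ is even, decreasing on $[0,\infty)$ and 1-Lipschitz. For $s\ge0$ it follows that
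\[
\partial_mU=\E\bigl[\one_{\zeta>0}\bigl(\gamma'(s\zeta-m)-\gamma'(s\zeta+m)\bigr)\bigr]
\]
lies between $0$ and $m$. Hence $|m_{t+1}|\le|m_t|+\eta|\xi''_{t+1}|$. By Markov's inequality, $\max_{t\le T}|m_t|\le1/2$ with probability at least $1-2\eta T$.

Let $\nu$ be the first time at which $x_t^2>s_0$ or $|m_t|>1/2$. For $t<\nu$, inequality \eqref{eq:slope} gives
\[
x_{t+1}=a_tx_t+\eta\xi'_{t+1},\qquad a_t=1-2\alpha\,\partial_sU(x_t^2,m_t)\ge a:=1+\alpha/4 .
\]
Let $\pi_j(x)$ be the probability that the linear chain $y\mapsto ay+\eta\xi'$, started at $x$, lies in $[-1,1]$ after $j$ steps. This function is even and nonincreasing in $|x|$. Therefore, given the past and on $\{\nu>t\}$,
\[
\E\bigl[\pi_j(a_tx_t+\eta\xi'_{t+1})\bigr]=\pi_{j+1}(a_tx_t/a)\le\pi_{j+1}(x_t).
\]
So $\one_{\nu>t}\,\pi_{T-t}(x_t)$ is a supermartingale. After $T$ steps the linear chain is Gaussian with standard deviation at least $\eta a^{T-1}$. Since $\log a\ge\alpha/5$,
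\[
\Pr(\nu>T)\le\pi_T(0)\le\frac1{\eta\,a^{T-1}}\le\eta .
\]
With probability at least $1-3\eta T$ we thus have $\nu\le T$, $x_\nu^2>s_0$ and $|m_\nu|\le1/2$. On this event $\Phi(\theta^{(\nu)})\le U(s_0,m_\nu)\le1-\kappa s_0$.

\paragraph{Part (b)}
Let $V_t(u)$ be $\gamma'(u)$ times the last coordinate of $w_t(e_1,\gamma(u))$, so that $|V_t|\le1/(2\alpha)$. Then
\[
x_{t+1}=x_t(1-2\alpha S_t)+\eta\xi'_{t+1},\qquad S_t=\E_\zeta\bigl[\zeta\,V_t(m_t+x_t^2\zeta)\bigr],
\]
and $1-2\alpha S_t\ge0$.

For $t\ge1$ let $\mathcal G_t$ be generated by $\xi_1,\dots,\xi_{t-1}$, by $\xi_t'$, and by the independent randomness of the fields. It determines $x_0,\dots,x_t$, the function $V_t$, and $\bar m_t:=m_t-\eta\xi_t''$. It is independent of $\xi''_t$. Condition on $\mathcal G_t$, and put $s=x_t^2$ and $Y=\eta\xi_t''+s\zeta$. Gaussian regression gives $\E[\zeta\mid Y]=sY/(\eta^2+s^2)$, so
\[
\bigl|\E[S_t\mid\mathcal G_t]\bigr|=\frac{s}{\eta^2+s^2}\,\bigl|\E[Y\,V_t(\bar m_t+Y)\mid\mathcal G_t]\bigr|\le\frac{s}{2\alpha\eta}.
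\]
It follows that
\[
\E\bigl[|x_{t+1}|\bigm|\mathcal G_t\bigr]\le|x_t|\bigl(1+x_t^2/\eta\bigr)+\eta .
\]
For $t=0$ we have $\E|x_1|\le\eta$ because $x_0=0$.

Now let $\nu$ be the first time at which $|x_t|>\eta^{2/3}$. The bounds above give
\[
\E|x_{(t+1)\wedge\nu}|\le(1+\eta^{1/3})\,\E|x_{t\wedge\nu}|+\eta .
\]
For $T\le\eta^{-1/3}$ this implies $\E|x_{T\wedge\nu}|\le3\eta T$. By Markov's inequality, $\Pr(\nu\le T)\le3T\eta^{1/3}$. On the complementary event, $\Phi(\theta^{(t)})\ge1-x_t^2\ge1-\eta^{4/3}$ for all $t\le T$.\qed

\end{document}
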